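# Local Private Chi-Square Tests: A Short Proof of the Limit Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaboardi and Rogers constructed chi-square tests of goodness of fit and of independence for data privatized by noise addition, by the exponential mechanism, or by bit flipping. We derive the limiting distributions for all three mechanisms by one short argument, consisting of a variance identity, a Taylor expansion, and an inequality between two distances. It needs neither the distribution theory of Gaussian quadratic forms nor minimum chi-square theory. One of the six original statements, on independence testing with the exponential mechanism, is false as printed. We show that it holds exactly when both marginals are uniform, and that it holds for all positive marginals once its statistic is minimized over the null model.

## 1 Introduction

A chi-square test is practical because its critical value can be read from a table. Once the data are perturbed to protect the people who supplied them, the use of that table has to be justified again. In the *local model* of differential privacy, each person randomizes their own record before sending it. The privacy noise is then of the same order as the sampling noise, however large the sample.

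Gaboardi and Rogers (2018), henceforth GR, treated three local randomizers. Their main result is that suitably weighted statistics keep the classical limits. For goodness of fit on $d$ categories, the limit is $\chi^2_{d-1}$ under the null hypothesis and an explicit noncentral $\chi^2_{d-1}$ under local alternatives. For independence in an $r\times c$ table, the null limit is $\chi^2_{(r-1)(c-1)}$.

Our contribution is a single elementary proof of this result, which we state as Theorem 4.1. We turn each report into an unbiased estimate whose entries sum to one, and we measure length with the weight matrix of the test. The proof then has three steps.

1. The estimate has variance one in every unit direction of the hyperplane in which it lies (Lemma 5.1).
2. Its law is linear in the data distribution, so one Taylor expansion handles the null and the alternative together (Lemma 5.2). This settles goodness of fit.
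3. Pairing tables that have the same marginals shows that the distance to the product distributions is, up to a quadratic error, the distance to a linear space (Lemma 6.1). This settles independence.

The same argument covers Laplace noise, which GR calibrate by simulation, and gives the local power of the independence tests, which they study experimentally.

One statement of GR cannot be recovered in full, because it is false. Their independence statistic for the exponential mechanism plugs in estimated marginals instead of minimizing over them. Theorem 6.2 finds its true limit, and Example 6.3 gives a case where a nominal 5% test has asymptotic Type I error near 14%.

## 2 Related Works

The works closest to ours are GR and Kifer and Rogers (2017). The latter introduced the projected statistic and adapted the minimum chi-square theory of Ferguson (1996) to private data. We compare proofs in Section 4.3, once the statistics are defined. Friedberg and Rogers (2022) apply the same theory to privatized group labels, and Mun, Kwak and Kim (2024) give two-sample versions of tests from GR. Sheffet (2018) and Acharya et al. (2019) study the sample complexity of locally private testing.

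Several of the ideas we use are classical. Debiasing a randomized response goes back to Warner (1965); see Kairouz, Bonawitz and Ramage (2016) for the two discrete randomizers considered here. Viewing a chi-square variable as the squared length of a Gaussian vector in a subspace is due to Fisher (1922). Bernhard (2023) gives a recent account, and Benhamou and Melot (2018) collect proofs of Pearson's theorem. Lemma 5.2 is the textbook proof of the central limit theorem with one extra term.

Replacing a model by its tangent space is the idea of Chernoff (1954), developed in van der Vaart (1998, Chapter 16) and Drton (2009). Lemma 6.1 is an explicit version for product tables. Chernoff and Lehmann (1954) showed, in another setting, that the choice of estimator can inflate a chi-square statistic. We have not seen this effect pointed out for the statistic of GR.

## 3 Preliminaries

A record $X$ is one of the basis vectors $e_1,\dots,e_d$ of $\mathbb R^d$, where $d\ge2$. A *local randomizer* turns it into a report $Z\in\mathbb R^d$, using fresh randomness for each person. A test that reads only the reports inherits the privacy guarantee of the randomizer, so privacy plays no further part in the proofs. A bar denotes an average over the $n$ people. We write $\mathbf 1$ for an all-ones vector, and set
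$$
V=\{u\in\mathbb R^d:\mathbf 1^\top u=0\},\qquad \Pi=I-\tfrac1d\mathbf 1\mathbf 1^\top .
$$

**Definition 3.1.** A random vector $G$ in a $k$-dimensional inner product space is *standard Gaussian* if its coordinates in an orthonormal basis are independent $\mathrm N(0,1)$ variables. For a fixed vector $\delta$, the law of $\|\delta+G\|^2$ is denoted $\chi^2_k(\|\delta\|^2)$.

The characteristic function of $\delta+G$ is $u\mapsto\exp(\mathrm i\langle u,\delta\rangle-\|u\|^2/2)$, so the choice of basis does not matter. If $L$ is a subspace of codimension $\nu$, an orthonormal basis extending one of $L$ gives
$$
\operatorname{dist}(\delta+G,L)^2\sim\chi^2_\nu\big(\operatorname{dist}(\delta,L)^2\big). \tag{1}
$$

From probability we use Chebyshev's inequality, Slutsky's lemma, the continuous mapping theorem, and the following two facts.

- If $\mathbb E\xi^2<\infty$, then $\mathbb E e^{\mathrm it\xi}=1+\mathrm it\,\mathbb E\xi-\frac{t^2}2\mathbb E\xi^2+o(t^2)$ as $t\to0$.
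- (Lévy.) If the characteristic functions of random vectors $W_n$ converge pointwise to that of $W$, then $W_n\xrightarrow{D}W$.

## 4 Chi-Square Tests in the Local Model

### 4.1 Randomizers and Statistics

GR consider the following randomizers, with privacy parameters $\epsilon,\rho>0$.

- **Noise addition.** Add to the coordinates of $X$ independent mean-zero noise variables of variance $\sigma>0$. GR use Gaussian noise with $\sigma=1/\rho$ and Laplace noise with $\sigma=8/\epsilon^2$. Put $\lambda=1$ and $\beta=0$.
- **Bit flipping.** Flip each coordinate of $X$ independently with probability $\beta=1/(e^{\epsilon/2}+1)$. Put $\lambda=1-2\beta$ and $\sigma=\beta(1-\beta)$.
- **Exponential mechanism.** Report each basis vector other than $X$ with probability $\beta=1/(e^\epsilon+d-1)$, and report $X$ with the remaining probability. Put $\lambda=1-d\beta$.

In every case $\lambda>0$ and $\mathbb E[Z\mid X]=\mu(X)$, where $\mu(x)=\lambda x+\beta\mathbf 1$. Define
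$$
K(y)=\begin{cases}\lambda^2\big(\operatorname{Diag}(y)-yy^\top\big)+\sigma I&\text{for noise addition and bit flipping},\\[2pt] \operatorname{Diag}(\mu(y))&\text{for the exponential mechanism}.\end{cases}
$$
For $x$ with entries summing to one, let
$$
Q_n(x;y)=n\,\big(\bar Z-\mu(x)\big)^\top\,\Pi K(y)^{-1}\Pi\,\big(\bar Z-\mu(x)\big).
$$
For the exponential mechanism, $\bar Z$ and $\mu(x)$ both sum to one. The factors $\Pi$ can then be dropped, and $Q_n(x;x)$ is Pearson's statistic for the reports. For all three randomizers, the goodness of fit statistic of GR for the null distribution $p$ is $Q_n(p;p)$.

For independence, let $d=rc$ with $r,c\ge2$, and identify $\mathbb R^d$ with the space of $r\times c$ tables. Write $\operatorname{row}(z)\in\mathbb R^r$ and $\operatorname{col}(z)\in\mathbb R^c$ for the row sums and column sums of a table $z$. The null model is
$$
S=\{ab^\top: a\in\mathbb R^r \text{ and } b\in\mathbb R^c\text{ are positive probability vectors}\}.
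$$
The proofs are unchanged if the infimum over $S$ below also allows factors with zero or negative entries, as long as each factor sums to one.

GR estimate the true table by $\hat p=\hat a\hat b^\top$. For noise addition, $\hat a$ and $\hat b$ are $\operatorname{row}(\bar Z)$ and $\operatorname{col}(\bar Z)$ divided by the sum of the entries of $\bar Z$. For the other two randomizers,
$$
\hat a=\big(\operatorname{row}(\bar Z)-c\beta\mathbf 1\big)/\lambda,\qquad \hat b=\big(\operatorname{col}(\bar Z)-r\beta\mathbf 1\big)/\lambda .
$$
Their statistic is $\inf_{x\in S}Q_n(x;\hat p)$ for noise addition and bit flipping, and $Q_n(\hat p;\hat p)$ for the exponential mechanism. Conventions on events of vanishing probability, such as $K(\hat p)$ being singular, do not affect the limits.

### 4.2 The Limit Theorem

Fix a positive probability vector $p$. The matrix $K(p)$ is positive definite, because $\operatorname{Diag}(p)-pp^\top$ is the covariance of $X\sim p$ and $\mu(p)$ is positive. From now on, all lengths, distances and orthogonality in $\mathbb R^d$ refer to the inner product
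$$
\langle u,v\rangle=\lambda^2\,u^\top K(p)^{-1}v,
$$
and $G$ is a standard Gaussian vector in $V$.

**Theorem 4.1.** *Let $\Delta\in V$, let the $n$ records be i.i.d. with distribution $p+\Delta/\sqrt n$, and apply any one of the three randomizers. As $n\to\infty$, the following hold.*

*(a) $\;Q_n(p;p)\xrightarrow{D}\chi^2_{d-1}\big(\|\Delta\|^2\big)$.*

*(b) Suppose $p=ab^\top\in S$, and let $L=\{sb^\top+at^\top:\mathbf 1^\top s=0,\ \mathbf 1^\top t=0\}$. Then*
$$
\inf_{x\in S}Q_n(x;\hat p)\xrightarrow{D}\chi^2_{(r-1)(c-1)}\big(\operatorname{dist}(\Delta,L)^2\big).
$$

The null limits are the case $\Delta=0$. Writing out $\|\Delta\|^2$ gives the noncentral parameters of GR, whose results we number as in the arXiv version.

| Randomizer | Noncentral parameter in (a) | Result in GR |
|---|---|---|
| Noise addition | $\Delta^\top(\operatorname{Diag}(p)-pp^\top+\sigma I)^{-1}\Delta$ | Local form of their Theorem 4.1 |
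| Exponential mechanism | $\left(\frac{e^\epsilon-1}{e^\epsilon+d-1}\right)^2\sum_j\Delta_j^2/\mu_j(p)$ | Their Theorem 5.4 |
| Bit flipping | $\left(\frac{e^{\epsilon/2}-1}{e^{\epsilon/2}+1}\right)^2\Delta^\top K(p)^{-1}\Delta$ | Their Theorem 5.9 |

Part (b) with $\Delta=0$ gives their Theorems 6.3 and 6.7, and the corrected form of their Theorem 6.5.

### 4.3 Prior Proofs

For goodness of fit, GR treat the mechanisms separately. They quote the Gaussian noise case from Kifer and Rogers. In the other two cases they apply a central limit theorem, show that a rescaled covariance is a projection, and invoke a theorem on quadratic forms in singular Gaussian vectors. For bit flipping, they compute the covariance entry by entry in an appendix and then diagonalize it. Under the alternative, this route also needs a limit theorem for a data distribution that changes with $n$. Lemmas 5.1 and 5.2 replace all of these steps.

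For independence, GR rely on the minimum chi-square theory of Kifer and Rogers. That theory analyzes the asymptotics of the minimizer, and each application requires regularity conditions and two matrix identities. The shortest alternative we know follows Chernoff: identify the tangent cone, show that the rescaled model converges to it, and deduce that distances converge. Lemma 6.1 replaces either route by two uses of the triangle inequality.

## 5 Local Private Goodness of Fit Tests

Replace each report $Z$ by
$$
Y=\lambda^{-1}\Pi Z+\tfrac1d\mathbf 1 .
$$
This affine map sends $\mu(x)$ to $x$ whenever $\mathbf 1^\top x=1$. Hence $\mathbb E[Y\mid X]=X$ and $\Pi(\bar Z-\mu(x))=\lambda(\bar Y-x)$, so that
$$
Q_n(x;y)=n\lambda^2(\bar Y-x)^\top K(y)^{-1}(\bar Y-x),\qquad Q_n(x;p)=n\|\bar Y-x\|^2. \tag{2}
$$
The entries of $Y$ sum to one, so $Y-p\in V$.

**Lemma 5.1.** *If $X\sim p$, then $\operatorname{Var}\langle u,Y\rangle=\|u\|^2$ for every $u\in V$.*

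*Proof.* Write $K=K(p)$ and $v=K^{-1}u$, so that $\mathbf 1^\top Kv=0$. After cancelling $\lambda^2$, the claim is $\operatorname{Var}(v^\top\Pi Z)=v^\top Kv$.

For noise addition and bit flipping, the coordinates of $Z$ given $X$ are independent with variance $\sigma$. (A randomly flipped bit has variance $\beta(1-\beta)$ whether it started at 0 or at 1.) The law of total covariance gives $\operatorname{Cov}Z=\operatorname{Cov}\mu(X)+\sigma I=K$. Since $\mathbf 1^\top K=\sigma\mathbf 1^\top$, we have $\mathbf 1^\top v=0$. Thus $v^\top\Pi Z=v^\top Z$, which has variance $v^\top Kv$.

For the exponential mechanism, $\mathbf 1^\top Z=1$, so $v^\top\Pi Z$ differs from $v^\top Z$ by a constant. Since $Z=e_j$ with probability $K_{jj}$, the variable $v^\top Z$ has mean $\mathbf 1^\top Kv=0$ and second moment $v^\top Kv$. ∎

**Lemma 5.2.** *If the records are i.i.d. with distribution $p+\Delta/\sqrt n$, where $\Delta\in V$, then $\sqrt n(\bar Y-p)\xrightarrow{D}\Delta+G$.*

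*Proof.* Fix $u\in V$ and put $\xi=\langle u,Y-p\rangle$. Let $\mathbb E_j$ denote expectation given $X=e_j$, which does not depend on $n$. Unbiasedness gives $\mathbb E_j\xi=\langle u,e_j-p\rangle$. Together with $\sum_j\Delta_j=0$ and Lemma 5.1, this yields
$$
\sum_jp_j\mathbb E_j\xi=0,\qquad \sum_j\Delta_j\mathbb E_j\xi=\langle u,\Delta\rangle,\qquad \sum_jp_j\mathbb E_j\xi^2=\|u\|^2 .
$$
Therefore
$$
\mathbb E e^{\mathrm i\xi/\sqrt n}
=\sum_j\Big(p_j+\frac{\Delta_j}{\sqrt n}\Big)\Big(1+\frac{\mathrm i\,\mathbb E_j\xi}{\sqrt n}-\frac{\mathbb E_j\xi^2}{2n}+o\big(n^{-1}\big)\Big)
=1+\frac{\mathrm i\langle u,\Delta\rangle-\frac12\|u\|^2+o(1)}{n}.
$$
The $n$th power of this expression is the characteristic function of $\sqrt n(\bar Y-p)$ at $u$. It tends to $\exp(\mathrm i\langle u,\Delta\rangle-\|u\|^2/2)$, and Lévy's theorem in $V$ finishes the proof. ∎

*Proof of Theorem 4.1(a).* By (2) and Lemma 5.2,
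$$
Q_n(p;p)=\|\sqrt n(\bar Y-p)\|^2\xrightarrow{D}\|\Delta+G\|^2.
$$
Since $\dim V=d-1$, the limit has law $\chi^2_{d-1}(\|\Delta\|^2)$ by definition. ∎

## 6 Local Private Tests of Independence

Throughout this section, $p=ab^\top\in S$.

### 6.1 Independence Tests with Minimization

For vectors $s\in\mathbb R^r$ and $t\in\mathbb R^c$ that each sum to zero, consider the pair of tables
$$
\ell=sb^\top+at^\top,\qquad m=(a+s)(b+t)^\top-p=\ell+st^\top. \tag{3}
$$
Every point of $L$ is such an $\ell$, and every point of $S$ is such a $p+m$. The key observation is that *both tables have row sums $s$ and column sums $t$*.

This has two consequences. First, $\ell$ determines $(s,t)$. So $\dim L=r+c-2$, and $L$ has codimension $(r-1)(c-1)$ in $V$. Second, the difference $st^\top$ is quadratically small in terms of either table. Indeed, since $\operatorname{row}$ and $\operatorname{col}$ are linear, there is a constant $C$ with $\|\operatorname{row}(z)\operatorname{col}(z)^\top\|\le C\|z\|^2$ for all $z$. Taking $z=\ell$ and $z=m$ gives
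$$
\|m-\ell\|\le C\min\big(\|\ell\|^2,\|m\|^2\big). \tag{4}
$$

**Lemma 6.1.** *For all sufficiently small $w\in V$,*
$$
\big|\operatorname{dist}(p+w,S)-\operatorname{dist}(w,L)\big|\le4C\|w\|^2 .
$$

*Proof.* Let $\ell$ be the orthogonal projection of $w$ onto $L$, and let $m$ be its partner in (3). Then $\|\ell\|\le\|w\|$. For small $w$ the vectors $a+s$ and $b+t$ are therefore positive, so $p+m\in S$. By (4),
$$
\operatorname{dist}(p+w,S)\le\|w-m\|\le\operatorname{dist}(w,L)+C\|w\|^2 .
$$
Conversely, since $p\in S$, the infimum defining $\operatorname{dist}(p+w,S)$ can be restricted to points $p+m\in S$ with $\|w-m\|\le\|w\|$. Any such $m$ has $\|m\|\le2\|w\|$. If $\ell$ is its partner, (4) gives
$$
\operatorname{dist}(w,L)\le\|w-\ell\|\le\|w-m\|+4C\|w\|^2 .
$$
Now take the infimum over $m$. ∎

*Proof of Theorem 4.1(b).* By Chebyshev's inequality, $\bar Z\to\mu(p)$ in probability. The estimate $\hat p$ is a function of $\bar Z$ that is continuous at $\mu(p)$ and takes the value $p$ there. Hence $K(\hat p)^{-1}$ converges in probability to the positive definite matrix $K(p)^{-1}$. By (2), there are random variables $\eta_n\to0$ in probability such that, for all $x$ with entries summing to one,
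$$
(1-\eta_n)\,n\|\bar Y-x\|^2\le Q_n(x;\hat p)\le(1+\eta_n)\,n\|\bar Y-x\|^2. \tag{5}
$$
It therefore suffices to find the limit of $n\operatorname{dist}(\bar Y,S)^2$.

Put $w=\bar Y-p$. Lemma 5.2 gives $\sqrt n\,w\xrightarrow{D}\Delta+G$, so $\sqrt n\,\|w\|^2\to0$ in probability. By Lemma 6.1,
$$
\sqrt n\,\operatorname{dist}(\bar Y,S)=\operatorname{dist}(\sqrt n\,w,L)+o_P(1)\xrightarrow{D}\operatorname{dist}(\Delta+G,L).
$$
Square and apply (1). ∎

This completes the proof of the main theorem.

### 6.2 The Plug-in Statistic for the Exponential Mechanism

Theorem 6.5 of GR asserts that $Q_n(\hat p;\hat p)\xrightarrow{D}\chi^2_{(r-1)(c-1)}$ for the exponential mechanism, for all positive $a$ and $b$. Their proof takes $\hat p$ to be the minimizer of $Q_n(\,\cdot\,;\hat p)$ over $S$, which in general it is not. To describe the true limit, define for $w\in V$
$$
Pw=\operatorname{row}(w)\,b^\top+a\operatorname{col}(w)^\top .
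$$
This is the element of $L$ with the same marginals as $w$. Thus $P$ is a projection onto $L$, and its kernel $N$ consists of the tables whose row and column sums all vanish.

**Theorem 6.2.** *For the exponential mechanism with records i.i.d. from $p=ab^\top$,*
$$
Q_n(\hat p;\hat p)\xrightarrow{D}\|G-PG\|^2 .
$$
*If $a$ and $b$ are both uniform, the limit has law $\chi^2_{(r-1)(c-1)}$. Otherwise, for every $\tau>0$,*
$$
\liminf_{n\to\infty}\Pr\big[Q_n(\hat p;\hat p)>\tau\big]>\Pr\big[\chi^2_{(r-1)(c-1)}>\tau\big].
$$

*Proof.* Here $Y=(Z-\beta\mathbf 1)/\lambda$, so $\hat a=\operatorname{row}(\bar Y)$ and $\hat b=\operatorname{col}(\bar Y)$. With $w=\bar Y-p$, equation (3) gives
$$
\bar Y-\hat p=w-Pw-\operatorname{row}(w)\operatorname{col}(w)^\top .
$$
The last term has norm at most $C\|w\|^2$, so the stated limit follows from (5) and Lemma 5.2.

If $a$ and $b$ are uniform, then $K(p)$ is a multiple of the identity. The tables in $L$ have entries $s_i/c+t_j/r$, so they are orthogonal to $N$. Thus $P$ is the orthogonal projection onto $L$, and (1) applies.

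Otherwise, after relabeling and possibly transposing, assume $a_1>a_2$. Take $\ell=a(e_1-e_2)^\top\in L$ and $z=(e_1-e_2)(e_1-e_2)^\top\in N$, with basis vectors of the appropriate lengths. Then
$$
\langle\ell,z\rangle=\lambda^2\sum_{j=1}^2\Big(\frac{a_1}{\lambda a_1b_j+\beta}-\frac{a_2}{\lambda a_2b_j+\beta}\Big)>0,
$$
because $x\mapsto x/(\lambda xb_j+\beta)$ is strictly increasing on $(0,\infty)$ when $\beta>0$. Hence $\operatorname{dist}(z,L)<\|z\|=\|z-Pz\|$. The open set
$$
\{g\in V:\operatorname{dist}(g,L)^2<\tau<\|g-Pg\|^2\}
$$
therefore contains a multiple of $z$, so $G$ falls in it with positive probability. Since $\|g-Pg\|\ge\operatorname{dist}(g,L)$ for every $g\in V$, we obtain
$$
\Pr\big[\|G-PG\|^2>\tau\big]>\Pr\big[\operatorname{dist}(G,L)^2>\tau\big]=\Pr\big[\chi^2_{(r-1)(c-1)}>\tau\big].
$$
By convergence in distribution, the lower limit in the statement is at least the left-hand side. ∎

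**Example 6.3.** Let $r=c=2$, $e^\epsilon=5$ and $a=b=(0.9,0.1)$. Listing cells row by row, we have $\lambda=1/2$ and $\mu(p)=(0.53,0.17,0.17,0.13)$. For $w\in V$ we have $w-Pw=(f^\top w)z$, where
$$
z=(1,-1,-1,1),\qquad f=(0.01,-0.09,-0.09,0.81).
$$
By Lemma 5.1, $G$ and $Y$ have the same covariance. The limit is therefore $\kappa\chi^2_1$, with
$$
\kappa=\operatorname{Var}(f^\top Y)\,\|z\|^2=\operatorname{Var}(f^\top Z)\sum_j\frac1{\mu_j(p)}\approx0.0817\times21.34\approx1.74 .
$$
Rejecting above the 95% quantile of $\chi^2_1$ gives an asymptotic Type I error of about $0.138$.

The independence experiments of GR use uniform marginals, which is exactly the case in which their statement holds.

## 7 Conclusion

In the geometry set by its own weight matrix, each goodness of fit statistic is the squared length of a vector that converges to a shifted standard Gaussian. Each minimized independence statistic is asymptotically the squared distance from that vector to a subspace. The degrees of freedom are then dimensions, and the noncentral parameters are squared lengths. For independence testing with the exponential mechanism, the statistic should be minimized over the null model, as it already is for the other two randomizers.

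## References

- J. Acharya, C. L. Canonne, C. Freitag and H. Tyagi (2019). Test without trust: Optimal locally private distribution testing. *AISTATS*. arXiv:1808.02174.
- E. Benhamou and V. Melot (2018). Seven proofs of the Pearson chi-squared independence test and its graphical interpretation. arXiv:1808.09171.
- J. Bernhard (2023). The geometry of chi-square degrees of freedom. arXiv:2305.10335.
- H. Chernoff (1954). On the distribution of the likelihood ratio. *Annals of Mathematical Statistics* 25, 573–578.
- H. Chernoff and E. L. Lehmann (1954). The use of maximum likelihood estimates in $\chi^2$ tests for goodness of fit. *Annals of Mathematical Statistics* 25, 579–586.
- M. Drton (2009). Likelihood ratio tests and singularities. *Annals of Statistics* 37, 979–1012.
- T. S. Ferguson (1996). *A Course in Large Sample Theory*. Chapman & Hall.
- R. A. Fisher (1922). On the interpretation of $\chi^2$ from contingency tables, and the calculation of P. *Journal of the Royal Statistical Society* 85, 87–94.
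- R. Friedberg and R. Rogers (2022). Privacy aware experimentation over sensitive groups: A general chi square approach. arXiv:2208.08564.
- M. Gaboardi and R. Rogers (2018). Local private hypothesis testing: Chi-square tests. *ICML*, PMLR 80, 1626–1635. Statements are cited from arXiv:1709.07155.
- P. Kairouz, K. Bonawitz and D. Ramage (2016). Discrete distribution estimation under local privacy. *ICML*. arXiv:1602.07387.
- D. Kifer and R. Rogers (2017). A new class of private chi-square hypothesis tests. *AISTATS*, PMLR 54, 991–1000. arXiv:1610.07662.
- J. Mun, S. Kwak and I. Kim (2024). Minimax optimal two-sample testing under local differential privacy. arXiv:2411.09064.
- O. Sheffet (2018). Locally private hypothesis testing. *ICML*. arXiv:1802.03441.
- A. W. van der Vaart (1998). *Asymptotic Statistics*. Cambridge University Press.
- S. L. Warner (1965). Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association* 60, 63–69.
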